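\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb}
\usepackage{algorithm, algpseudocode}
\usepackage[T1]{fontenc}

\newcommand{\vt}{\boldsymbol}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\prob}{prob}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ecc}{ecc}
\DeclareMathOperator{\dep}{depth}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\diag}{diag}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf Exact size computation in anonymous directed networks:\\
Linear expected time with polylogarithmic memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much memory anonymous agents need in order to count themselves quickly over one-way links. The network is static, synchronous and strongly connected. Its $n$ agents have private random bits and know a polynomial upper bound on $n$. They broadcast messages of $O(\log n)$ bits, and they have no leader, no edge labels and no knowledge of their out-degree. Known exact methods use either linear memory per agent or, in the worst case, quadratic time. We show that neither is necessary. We give two algorithms, both correct with high probability: a) one uses $O(\log n)$ bits of memory and $O(n+D\log^5 n)$ expected rounds, where $D$ is the diameter; b) the other uses $O(\log^6 n)$ bits of memory and $O(n)$ expected rounds on every network. The memory of the first and the time of the second are optimal up to constant factors. Both also compute the exact average of integer inputs of $O(\log n)$ bits. The first grows a spanning tree from random samples. The second combines it with the identification of a linear system over a finite field, in which the network itself stores the data.
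\end{abstract}

\section{Introduction}
Computing the number of agents is a basic task in anonymous networks, and the resources it needs have been studied in both control and computer science \cite{HOT,IR,VPS}. With two-way links, the agents can elect a leader at random, build a tree and add up along it, using a few registers each. With one-way links this fails at the second step. An agent does not know who hears it, so it cannot choose a parent, and every listener may report it again.

Garin and Yuan \cite{GY} solve the problem on directed graphs by system identification. The agents run a random linear system over a finite field, and each of them recovers its order $n$ from about $2n$ samples. This takes linear time with messages of $O(\log n)$ bits, but each agent stores about $6n$ field elements. The authors single out memory as a key obstacle to applying the method. They compare it with the max-consensus estimator of \cite{VPS}, which can run in little memory but is then only approximate.

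Other exact methods face the same choice. Flooding random names takes linear time if each agent remembers the names it has forwarded. Extracting the names one at a time by min-consensus needs little memory, but takes order $nD$ rounds on a network of diameter $D$. Small-memory computation over one-way links is the subject of \cite{AG,ELW,OW}. For rooted bounded-degree networks of deterministic finite automata, Even, Litman and Winkler \cite{ELW} build spanning trees in $O(n^2)$ rounds, and Ostrovsky and Wilkerson \cite{OW} in $O(nD)$ rounds. Recent work on deterministic counting in dynamic networks shows a similar divide: linear time is achieved with large messages and knowledge of the out-degree \cite{DV}, and logarithmic memory with $O(n^3\log n)$ rounds \cite{LB}. We know of no earlier exact method for directed broadcast networks with polylogarithmic memory and subquadratic worst-case time.

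In this paper we show that, for randomized agents in a static network, there is almost no trade-off between time and memory. Suppose that a polynomial upper bound on $n$ is known; the guarantee of \cite{GY} also needs one, to choose the field. Then $O(\log n)$ bits of memory suffice for $O(n+D\log^5 n)$ expected rounds (Theorem~\ref{thm:log}), and $O(\log^6 n)$ bits suffice for $O(n)$ expected rounds (Theorem~\ref{thm:linear}). Messages have $O(\log n)$ bits. Unlike \cite{GY}, we do not ask the agents to label their incoming edges. For comparison, Kuhn and Oshman \cite{KO} prove that counting with $b$-bit messages takes $\Omega(n/b)$ rounds even at diameter $2$ and with unlimited memory.

The model is given in the next subsection. Sect.~\ref{sec:tree} presents the first algorithm, and Sect.~\ref{sec:ident} the second. Sect.~\ref{sec:implement} implements a communication routine used by both, and Sect.~\ref{sec:discussion} discusses optimality and limitations. The proofs are in the appendix.

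\subsection{Problem setup}
The network is a fixed strongly connected directed graph $\G$ on $n\ge 2$ agents, without self-loops or parallel edges. All agents start together and run the same program in synchronous rounds, with private randomness. In each round an agent broadcasts one message to its out-neighbors. It then reads the messages of its in-neighbors once, one after another, in an arbitrary order. Its \emph{memory} includes all the workspace used while reading, so there is no free storage per edge.

Fix an integer constant $c\ge1$. The agents know a number $N\ge n$ and nothing else about $\G$. Some such bound is necessary for termination with bounded error \cite{IR}. A \emph{word} is $\lceil\log_2 N\rceil$ bits, which is $O(\log n)$ when $N$ is polynomial in $n$. Our time bounds do not depend on $N$.

Agent $v$ has an input $\xi_v\in\{0,\dots,N^c\}$. We say that an algorithm \emph{counts in expected time $\tau$} if, for every network and all inputs, there is an event of probability at least $1-N^{-c}$ such that:
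\begin{itemize}
\item on this event, all agents halt and output $n$ and $\sum_v\xi_v$;
\item conditionally on it, the expected number of rounds is at most $\tau$.
\end{itemize}
Bounds on memory and message size hold in all executions: an agent whose registers would overflow gives up, which will not happen on the above event.

\subsubsection*{Notation}
We write $u\to v$ for an edge, and $\dist(u,v)$ for the length of a shortest directed path from $u$ to $v$. Distances from or to a set are minima over the set. The eccentricity of $u$ is $\ecc(u)=\max_v\dist(u,v)$, and $D=\max_u\ecc(u)$. Vectors are boldface, and $\vt e_u$ is the $u$th unit vector. Constants in $O(\cdot)$ depend only on $c$.

\section{Counting agents by growing a tree from random samples}
\label{sec:tree}

\subsection{The main idea}
A \emph{tree} is a set $T$ of agents containing a root $r$, in which every other member knows the name of a \emph{parent}. The parent is an out-neighbor in $T$, and following parents leads to $r$. Once $T$ contains everybody, counting is easy.

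An agent $v\notin T$ can join by starting a flood. When the flood meets $T$, the description of a path from $v$ to $T$ is streamed to the root, which broadcasts it. Every agent on the path then learns a parent. Such streams are the `snakes' of \cite{ELW}. The flood and the stream take time proportional to $\dist(v,T)$, which is also the number of new members. The expensive part is the wait for the root's answer. It takes order $D$ rounds and may be needed order $n$ times.

We therefore connect a whole random sample before updating $T$, and we double the sampling rate from one batch to the next. The paths of one batch may overlap heavily, so a batch need not pay for itself. The key observation is that it is paid for by the \emph{previous} batch. Indeed, after a sample of rate $p$ has been connected, the sum of all distances to the tree is, up to error terms and in expectation, at most $1/p$ times the number of new members. The total work is thus $O(n)$, and only polylogarithmically many waits remain. Sampling to hit long paths goes back to \cite{UY}, and our accounting is in the spirit of the sampling lemma of \cite{GW}.

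\subsection{Decentralized set-up}
The agents start with a rough estimate of $n$, obtained by standard probabilistic counting \cite{FM}.

\begin{proposition}\label{prop:init}
There is a procedure with messages and memory of $O(1)$ words that, with probability at least $1-N^{-c}/2$, has the following outcome. All agents finish it in the same round, after $O(n)$ rounds. They hold distinct random names of $O(1)$ words, and a common number $R=2^m$ with $n<R<8n$. $\hfill\square$
\end{proposition}

From now on we condition on this outcome, and we identify agents with their names. A \emph{vote} is $R$ rounds of min-consensus, which give everybody the minimum of the proposed values. The root $r$ is the smallest agent. For any chosen agent $w$, one flood and one vote let each $v$ learn $\dist(w,v)$ and $\ecc(w)$. We do this for $w=r$.

The tree is built in \emph{attempts}. An attempt has a parameter $h$, a power of two with $\ecc(r)\le h\le R$, which is a guess for $D$. We put
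\[L=(m+1)h.\]
For agents $v,e$, let $P(v,e)$ be the shortest path from $v$ to $e$ obtained backwards from $e$, by always moving to the smallest in-neighbor whose distance from $v$ is one less. It depends only on $\G$ and the names.

An agent $u\notin T$ may hold one \emph{offer} $(j,u')$, meaning that $u'$ is its prospective parent. The offers are \emph{consistent} if each of them satisfies $1\le j\le h$ and $u\to u'$, and either $u'\in T$ or $u'$ holds an offer with first entry smaller than $j$.

Offers are created by a routine $\textsc{Serve}(d,X)$, where $d\le h$ is a power of two and $X\subseteq T$ is a set of \emph{exits}. Some agents outside $T$ are marked as \emph{pending}. A \emph{pair} consists of a pending agent $v$ and an exit $e$ with $\dist(v,e)\le d$. The \emph{load} is the number of pairs. Each agent knows only its own role, and nobody knows the load.

\begin{proposition}\label{prop:serve}
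Let $T$ have depth at most $L$, let the offers be consistent, and let the load be $Y$. Then $\textsc{Serve}(d,X)$ uses messages and memory of $O(1)$ words and ends simultaneously at all agents, after $O(dY+mL)$ expected rounds. When it ends:
\begin{itemize}
\item[a)] the agents that have been \emph{served}, i.e., have ceased to be pending, are exactly those that belonged to a pair;
\item[b)] for each served $v$ there is an exit $e$ with $\dist(v,e)\le d$ such that all agents of $P(v,e)\setminus T$ hold offers;
\item[c)] the offers are consistent, and every agent that held an offer still holds one. $\hfill\square$
\end{itemize}
\end{proposition}

The routine is described in Sect.~\ref{sec:implement}.

\subsection{Proposed algorithm}

\begin{algorithm}
\caption{One attempt, with parameter $h$}\label{algo:attempt}
\begin{algorithmic}[0]
\State $T=\{r\}$; there are no offers and no witnesses
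\For{$i=0,1,\dots,m$} \Comment{batch $i$}
\State Each $v\notin T$ is \emph{sampled} with probability $p_i=2^i/R$
\State The sampled agents become pending
\State Each $e\in T$ draws $\rho_e$ with $\prob(\rho_e\ge k)=(7/8)^k$, $k=0,1,\dots$, keeping only its \emph{rank} $\min(\rho_e,30m)$
\For{$d=1,2,4,\dots,h$}
\For{$k=30m,\dots,1,0$}
\State $\textsc{Serve}(d,\{e\in T: e\text{ has rank }k\})$
\EndFor
\EndFor
\State Each pending agent becomes a \emph{witness}, and is no longer pending
\State Each agent with an offer $(j,u')$ joins $T$ with parent $u'$, and erases the offer
\EndFor
\end{algorithmic}
\end{algorithm}

All random choices in Algorithm~\ref{algo:attempt} are independent. We make three remarks.
\begin{itemize}
\item A flood may meet $T$ at many places, and the resulting streams would congest the tree. The ranks prevent this: an agent uses only the exits of highest rank within its reach, and on average there are at most two.
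\item By consistency, $T$ is still a tree after each batch, and its depth has grown by at most $h$. Hence the depth never exceeds $L$.
\item By Proposition~\ref{prop:serve}a, a sampled agent $w$ becomes a witness exactly when $\dist(w,T)>h$. In that case $\ecc(w)>h$. If no witness appears, then the final tree contains all agents, because $p_m=1$.
\end{itemize}

\begin{proposition}\label{prop:attempt}
The expected number of rounds until Algorithm~\ref{algo:attempt} either produces a witness or ends is $O(n+hm^5)$. $\hfill\square$
\end{proposition}

We always use $h\ge R/m^5$, and we cut each attempt off after $C_0hm^5$ rounds. For a large enough constant $C_0$, Markov's inequality shows that with probability at least $1/2$ the attempt is \emph{conclusive}: it produces a witness or ends before the cut-off. A vote then tells everybody the smallest witness, if there is one.

The complete algorithm starts with $h$ equal to the smallest power of two that is at least $\max(R/m^5,\ecc(r))$. After an attempt with a witness, it doubles $h$ and starts a new attempt. After an inconclusive attempt, it tries again with the same $h$. Otherwise it has a spanning tree. The agents then add up the vectors $(1,\xi_v)$ along the tree, and the root announces the result.

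\begin{theorem}\label{thm:log}
On static strongly connected directed networks with a known bound $N\ge n$, this algorithm counts in expected time $O(n+D\log^5 n)$, with messages and memory of $O(\log N)$ bits. It also constructs a spanning tree directed towards the root. $\hfill\square$
\end{theorem}

\section{Counting agents by identification inside the network}
\label{sec:ident}

\subsection{The main idea}
Theorem~\ref{thm:log} gives linear time unless the diameter is almost $n$. In that remaining case we cannot afford many answers from the root. On the other hand, the network then contains a very long chain of agents, whose combined memory is large.

This suits the method of \cite{GY}. Running a linear system needs no feedback, and only one state variable per agent. The large memory is needed only to identify the system from its output, and we spread this computation along the chain.

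\subsection{A system without edge weights}
In \cite{GY} every edge carries a random weight, which an agent of large in-degree could not store. We randomize only the diagonal. Let $q$ be the smallest prime above $4N^{c+2}$, and let $w$ be a chosen agent. Each agent $u$ draws $\alpha_u$ uniformly from $\F_q$, and the agents run
\begin{equation}\label{eq:system}
x_u(k+1)=\alpha_u x_u(k)+\sum_{v\to u}x_v(k),\qquad \vt x(0)=\vt e_w .
\end{equation}
Thus $\vt x(k+1)=A\vt x(k)$ with $A=\diag(\vt\alpha)+M$, where $M_{uv}=1$ if $v\to u$ and $M_{uv}=0$ otherwise. Agent $w$ observes $y(k)=x_w(k)$.

\begin{proposition}\label{prop:minimal}
With probability at least $1-n^2/q$, the Hankel matrix $H=[y(i+j)]_{0\le i,j<n}$ is invertible. $\hfill\square$
\end{proposition}

\subsection{Proposed algorithm}
A \emph{recurrence of length $\ell$} for $y(0),\dots,y(2R-1)$ is a polynomial $C(z)=1+c_1z+\dots+c_\ell z^\ell$ such that $y(k)+\sum_{i=1}^\ell c_iy(k-i)=0$ for $\ell\le k<2R$. If $H$ is invertible, the shortest recurrence has length $n$ and equals $\det(I-zA)$, as we check in the appendix. Its coefficient $c_1$ is then $-\sum_u\alpha_u$. A second run with $\alpha_u+\xi_u$ in place of $\alpha_u$ therefore gives the sum of the inputs.

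The Berlekamp--Massey algorithm \cite{Massey} finds a shortest recurrence. Write $y(z)=\sum_{k<2R}y(k)z^k$, and start from $C^{(0)}=1$, $B^{(0)}=z$, $\ell_0=0$. In step $k$, let $\eta_k$ be the coefficient of $z^k$ in $C^{(k)}y$. Call the step a \emph{jump} if $\eta_k\ne0$ and $2\ell_k\le k$. Put
\begin{equation}\label{eq:BM}
\begin{aligned}
C^{(k+1)}&=C^{(k)}-\eta_kB^{(k)},\\
(B^{(k+1)},\ell_{k+1})&=
\begin{cases}
(zC^{(k)}/\eta_k,\;k+1-\ell_k)&\text{jump},\\
(zB^{(k)},\;\ell_k)&\text{else}.
\end{cases}
\end{aligned}
\end{equation}
Massey's theorem states that $C^{(2R)}$ is a shortest recurrence, and that its length is $\ell_{2R}$.

These steps can be arranged as a one-way chain of $2R$ cells with $O(1)$ words each, as in the systolic arrays of \cite{BK,SS}. We divide the cells among the layers $\{v:\dist(w,v)=j\}$. All agents of a layer simulate the same cells, so no path has to be found.

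\begin{proposition}\label{prop:ident}
Given an agent $w$, the agents can compute $n$ and $\sum_v\xi_v$ in $O(n)$ rounds, with messages of $O(1)$ words, memory of $O(n/\ecc(w))$ words, and error probability at most $N^{-c}/2$. $\hfill\square$
\end{proposition}

The two methods fit together, because a witness produced by Algorithm~\ref{algo:attempt} is an agent of large eccentricity.

\begin{algorithm}
\caption{Counting in linear expected time}\label{algo:linear}
\begin{algorithmic}[0]
\State Run the set-up, and compute $r$ and $\ecc(r)$
\If{$\ecc(r)>R/m^5$}
\State Apply Proposition~\ref{prop:ident} with $w=r$
\Else
\State Let $h$ be the smallest power of two with $h\ge R/m^5$
\State Repeat attempts until one is conclusive
\If{there is a witness}
\State Apply Proposition~\ref{prop:ident} to the smallest witness
\Else
\State Add up along the spanning tree
\EndIf
\EndIf
\end{algorithmic}
\end{algorithm}

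\begin{theorem}\label{thm:linear}
On static strongly connected directed networks with a known bound $N\ge n$, Algorithm~\ref{algo:linear} counts in expected time $O(n)$, with messages of $O(\log N)$ bits and memory of $O(\log^5 n\,\log N)$ bits. $\hfill\square$
\end{theorem}

\section{Algorithm implementation}
\label{sec:implement}
It remains to describe $\textsc{Serve}(d,X)$. Every message carries the name of its sender and a constant number of fields. Two of the fields implement the following channels.

On the \emph{downlink}, the root emits at most one item per round. An agent at distance $j$ from $r$ repeats, together with $j$, what it has just heard from agents at distance $j-1$. Every item reaches everybody within $h$ rounds.

On the \emph{uplink}, each member of $T$ holds at most one packet, and sends it to its parent in the next round. It may also inject a packet of its own. Among the packets addressed to it or injected by it in one round, it keeps the lexicographically smallest and drops the others. A packet kept by the root has \emph{arrived}.

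A \emph{frame with $K$ slots} consists of $K$ intervals of $2d$ rounds, followed by $3L$ rounds in which both channels drain. It is given in Algorithm~\ref{algo:frame}. All agents take part in the floods, whether or not they belong to $T$.

\begin{algorithm}
\caption{A frame with $K$ slots}\label{algo:frame}
\begin{algorithmic}[0]
\State Each pending agent chooses a uniformly random slot, and is a \emph{source} of that slot
\Statex (First $d$ rounds of each slot: flooding)
\State Initially only the sources $v$ are \emph{reached}, with $s(v)=v$
\State Each reached agent $u$ broadcasts $(s(u),u)$
\State An unreached agent $u$ that hears such messages stores the lexicographically smallest as $(s(u),\pred(u))$, and becomes reached
\Statex (Last $d$ rounds of each slot: streaming)
\State Each reached non-source $u$ puts the edge $(\pred(u),u)$ in a register; all other registers stay empty
\For{$j=1,\dots,d$}
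\State Each exit $e$ whose register holds an edge $(u,u')$ injects the packet $(e,s(e),j,u,u')$
\State All registers are broadcast, and each reached non-source $u$ copies that of $\pred(u)$
\EndFor
\Statex (Throughout the frame: acknowledging)
\State The root \emph{accepts} an arriving $(e,v,j,u,u')$ if $j=1$, or if in the previous round it accepted a packet beginning with $(e,v,j-1)$
\State The root emits each accepted packet on the downlink
\State If $u\notin T$ hears it, $u$ takes $(j,u')$ as its offer, unless it has an offer with first entry at most $j$
\State If moreover $u=v$, then $v$ is served at the end of the frame
\end{algorithmic}
\end{algorithm}

A frame works well when $K$ exceeds the load. Pending agents with no exit within distance $d$ do no harm, however many they are. Since the load is unknown, we use a sawtooth backoff schedule, as in \cite{GT}. A \emph{sweep of size $K$} consists of $m$ frames, with $\lceil K/2^i\rceil$ slots in frame $i=0,\dots,m-1$.

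The agents can \emph{test} in a fixed number $O(L)$ of rounds whether the load is zero. All pending agents flood one bit for $d$ rounds, every exit that hears it injects a dummy packet, and the root announces whether any packet arrives.

The routine $\textsc{Serve}(d,X)$ starts with $K=mL/d$. As long as the test finds a positive load, it runs a sweep of size $K$, and then doubles $K$ if $K<32R^2$.

\section{Discussions}
\label{sec:discussion}
The memory in Theorem~\ref{thm:log} is optimal up to a constant factor when $N$ is polynomial in $n$, since the answer has $\log_2 n$ bits. The time in Theorem~\ref{thm:linear} is optimal up to a constant factor in the worst case. Indeed, for $n-1$ rounds the state of an agent has the same distribution on directed rings of sizes $n$ and $n+1$ with zero inputs. By \cite{KO}, even a promise of diameter $2$ could save at most a factor $O(\log N)$.

The results concern asymptotic resources, and we have not optimized the constants or the exponent $5$. For networks of a few hundred agents, the method of \cite{GY} is simpler and should be preferred. That method also transmits no names. Ours needs no pre-assigned identities, but it transmits random names and some edges between them, so it does not hide the topology.

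Two questions remain open. The first is whether $O(n)$ rounds and $O(\log n)$ bits can be achieved together on all networks; Theorem~\ref{thm:log} achieves this when $D=O(n/\log^5 n)$. The second is whether near-linear time with small memory is possible without randomness, given a leader. In particular, we do not improve the bound of \cite{OW} for deterministic finite automata.

\appendix[\textbf{Proofs}]

\textbf{Proof of Prop.~\ref{prop:init}}:
Names are drawn uniformly from $\{1,\dots,4N^{c+2}\}$, so two coincide with probability at most $N^{-c}/8$.

For $R=2,4,8,\dots$, each agent draws a string of $\lambda$ independent bits, each equal to $1$ with probability $1/R$. For $R$ rounds it broadcasts its string and replaces it with the bitwise OR of its own and those it hears. It stops if fewer than $\lambda/2$ bits are then equal to $1$.

By strong connectivity, each final string is the OR of at least $\min(n,R+1)$ initial strings. If $R\le n$, each of its bits is $1$ with probability at least $1-(1-1/R)^R>0.63$. If $R>n$, all agents hold the same string and take the same decision. If $R\ge4n$, each bit is $1$ with probability at most $1/4$.

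Take $\lambda$ to be a large constant multiple of $\log N$. Apply Hoeffding's inequality, and a union bound over at most $N$ agents and $\log_2(8N)$ stages. With probability at least $1-N^{-c}/4$, nobody stops while $R\le n$, and everybody has stopped by the first $R\ge 4n$. The total time is then less than $16n$.
$\hfill\blacksquare$\\

\textbf{Proof of Prop.~\ref{prop:serve}}:
Each operation on incoming messages is a minimum, an OR, or the selection of a field, and needs a single pass. All counters are polynomial in $R$. Hence $O(1)$ words suffice. The schedule depends only on the tests, whose results everybody hears, so the agents remain synchronized.

\emph{The floods follow the paths $P(v,e)$.}
Let $S$ be the set of sources of a slot. By induction on the rounds, an agent $u$ with $\dist(S,u)\le d$ is reached in round $\dist(S,u)$, and $s(u)$ is the smallest of the sources nearest to $u$. No other agent is reached.

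Let $s(u)=v\ne u$, and let $u''$ be an in-neighbor of $u$ with $\dist(v,u'')=\dist(v,u)-1$. Then $v$ is a nearest source of $u''$, and every nearest source of $u''$ is a nearest source of $u$. Hence $s(u'')=v$. Conversely, any agent that announces $v$ to $u$ in the round when $u$ is reached is such an in-neighbor. So $\pred(u)$ is the smallest of them, and following predecessors from $u$ traces $P(v,u)$ backwards.

By induction on $j$, the packet that an exit $e$ injects in streaming round $j$ contains the $j$th edge of $P(s(e),e)$, counted from the end. If the path has fewer than $j$ edges, there is no packet.

\emph{Properties a)--c).}
An agent is a source only once in a frame. If $(e,v,j,u,u')$ is accepted, then so were the packets beginning with $(e,v,j')$ for all $j'<j$. Therefore, at the end of the frame, either $u'\in T$ or $u'$ holds an offer with first entry at most $j-1$. An offer is only ever replaced by one with a smaller first entry. This proves c).

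If $u=v$, all edges of $P(v,e)$ have been accepted, which proves b). In particular, only members of pairs are served. The routine ends only when no pair is left, which proves a).

\emph{One frame.}
Consider a frame with $K'$ slots and load $Y'$, and let $v$ belong to a pair. We claim that $v$ is served with probability at least $1-Y'/K'$.

Let $e$ be the smallest exit within distance $d$ from $v$. Number the slots from $0$, write $\sigma_{v'}$ for the slot of $v'$, and condition on $\sigma_v$. Say that a pair $(v',e')$ with $v'\ne v$ \emph{conflicts} if
\[
\big|2d(\sigma_{v'}-\sigma_v)+\dep(e')-\dep(e)\big|<d .
\]
At most one value of $\sigma_{v'}$ satisfies this inequality. So the probability that some pair conflicts is at most $Y'/K'$.

Suppose that none does. Then no other source of slot $\sigma_v$ is within distance $d$ of $e$, so $s(e)=v$. Any injected packet beginning with $(e',v',j)$ comes from a pair $(v',e')$, and is due at the root in round
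\[2d\sigma_{v'}+d+j+\dep(e').\]
Two packets can meet only if they are due in the same round. Since $1\le j\le d$ and there is no conflict, the packets of $(v,e)$ meet no packet of another source. They do not meet each other. They are lexicographically smaller than the packets of $v$ from other exits. Hence they all arrive, in consecutive rounds, and are accepted. This proves the claim.

\emph{One sweep.}
Let $Y>0$, and consider a sweep of size $K$, conditionally on everything before it. Let $Y_i$ be the load after $i$ of its frames, so that $Y_0\le Y$. A pair survives a frame only if its pending agent is not served. By the claim, the conditional expectation of $Y_{i+1}$ given the past is at most $2^iY_i^2/K$. Markov's inequality gives
\[
\prob\big(Y_i\le4^{-i}Y,\;Y_{i+1}>4^{-i-1}Y\big)\le 4\cdot2^{-i}\,Y/K .
\]
If none of these events occurs, then $Y_m\le Y/R^2<1$, because $Y\le n^2$. So the sweep leaves a positive load with probability at most $8Y/K$.

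\emph{Total time.}
A sweep and its test take $O(dK+mL)$ rounds, which is $O(dK)$ since $K\ge mL/d$. The sweeps with $K<32Y$ have doubling sizes, and take $O(dY)$ rounds together. The first sweep with $K\ge32Y$ has $K\le\max(mL/d,64Y)$. Each later sweep takes place with conditional probability at most $1/4$, and is at most twice as large as the preceding one. The expected total is $O(dY+mL)$. If $Y=0$, only one test is run.
$\hfill\blacksquare$\\

The proof of Proposition~\ref{prop:attempt} uses the following fact about the ranks.

\begin{lemma}\label{lem:rank}
In a fixed nonempty subset of $T$, let $I$ be the number of agents of highest rank. Then $\E I\le2$ and $\prob(I>1)\le1/4$. $\hfill\square$
\end{lemma}

\textbf{Proof}:
Assume that the set has at least two elements, since otherwise $I=1$. Let $I'$ be the number of its agents with the largest untruncated value $\rho_e$, and let $\mu_e$ be the largest value among its agents other than $e$. By independence,
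\[\prob(\rho_e>\mu_e)=\tfrac78\prob(\rho_e\ge\mu_e).\]
Summing over $e$ gives $\prob(I'=1)=\frac78\E I'$. Since $I'\ge1$, we get $\E I'\le 8/7$ and $\prob(I'=1)\ge7/8$. Finally, $I\le R$, and $I\ne I'$ has probability at most $R(7/8)^{30m}\le R^{-4}$. As $R\ge4$, both bounds follow.
$\hfill\blacksquare$\\

\textbf{Proof of Prop.~\ref{prop:attempt}}:
Consider the attempt without cut-off. Let $T_i$ be the tree before batch $i$, and put $g_i=|T_{i+1}\setminus T_i|$. Define
\[
\Delta_i=\sum_v\min\big(\dist(v,T_i),h\big)
\]
if no witness has appeared before batch $i$, and $\Delta_i=0$ otherwise.

Condition on a history before batch $i$ with no witness, and write $p=p_i$. An agent $v\notin T_i$ is \emph{near} if $\dist(v,T_i)\le h$, and \emph{far} otherwise. For near $v$, let $d_v$ be the smallest power of two with $d_v\ge\dist(v,T_i)$. Among the members of $T_i$ within distance $d_v$ from $v$, let $k_v$ be the highest rank, and let $I_v$ be the number of agents that have it.

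\emph{Cost of the batch.}
A sampled near agent $v$ belongs to no pair before the call with parameters $(d_v,k_v)$. It contributes $I_v$ to the initial load of that call, and is served in it. Far agents belong to no pair. The sample is independent of the ranks, and $d_v<2\dist(v,T_i)$. By Lemma~\ref{lem:rank}, the sum of $dY$ over all calls therefore has expectation
\[
\sum_{v\text{ near}}p\,d_v\,\E I_v\le4p\Delta_i .
\]
There are $O(m^2)$ calls. By Proposition~\ref{prop:serve}, the expected duration of the batch is
\begin{equation}\label{eq:batch}
O(p_i\Delta_i+hm^4).
\end{equation}

\emph{Effect of the batch.}
We will use that, for every integer $t\ge0$,
\begin{equation}\label{eq:binomial}
pt(1-p)^t\le1-(1-p)^t .
\end{equation}
Indeed, the left side is at most the probability of exactly one success in $t$ independent trials, and the right side is the probability of at least one.

First fix the ranks. Let $Q$ be the set of near agents with $I_v=1$. For $v\in Q$, let $P_v=P(v,e)$, where $e$ is the unique agent counted by $I_v$. Neither $Q$ nor these paths depend on the sample. By Proposition~\ref{prop:serve}b,c, if $v\in Q$ is sampled, then $P_v\subseteq T_{i+1}$.

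For $u\notin T_i$, let $t_u$ be the number of $v\in Q$ with $u\in P_v$. Then $\prob(u\notin T_{i+1})\le(1-p)^{t_u}$. Whether or not $v\in Q$ is sampled, $P_v$ ends in $T_{i+1}$, and so $\dist(v,T_{i+1})\le|P_v\setminus T_{i+1}|$. Using (\ref{eq:binomial}),
\begin{align*}
p\,\E\sum_{v\in Q}\dist(v,T_{i+1})
&\le\sum_{u\notin T_i}p\,t_u(1-p)^{t_u}\\
&\le\sum_{u\notin T_i}\prob(u\in T_{i+1})=\E g_i .
\end{align*}
This remains true after averaging over the ranks.

Two kinds of agents are left. A near agent lies outside $Q$ with probability at most $1/4$, and its distance to the tree cannot increase. Such agents contribute at most $p\Delta_i/4$ to $p\,\E\Delta_{i+1}$. Next, let $t$ be the number of far agents. If one of them is sampled, it becomes a witness and $\Delta_{i+1}=0$. So they contribute at most $pth(1-p)^t\le h$, by (\ref{eq:binomial}). Altogether,
\begin{equation}\label{eq:drift}
p_i\,\E\Delta_{i+1}\le\E g_i+p_i\Delta_i/4+h .
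\end{equation}
For a history with a witness, (\ref{eq:drift}) holds trivially.

\emph{Summation.}
Now remove the conditioning and put $a_i=p_i\,\E\Delta_i$. Then $a_0\le nh/R\le h$. Since $p_{i+1}=2p_i$, inequality (\ref{eq:drift}) gives
\[a_{i+1}\le2\,\E g_i+a_i/2+2h\qquad(0\le i<m).\]
Each agent joins the tree at most once, so $\sum_ig_i\le n$. Adding up these inequalities yields
\[\sum_{i=0}^m a_i\le4n+(4m+2)h .\]
Summing (\ref{eq:batch}) over the $m+1$ batches completes the proof.
$\hfill\blacksquare$\\

\textbf{Proof of Theorem~\ref{thm:log}}:
Condition on the outcome of Proposition~\ref{prop:init}. An attempt and its vote take $O(hm^5)$ rounds. Each value of $h$ is used for at most two attempts in expectation. The parameter is doubled only when a witness shows that $h<D$. So it stays at most $R$, and also at most $2\max(R/m^5,D)$. Summing the geometric series, the expected time to obtain a spanning tree is $O(R+Dm^5)$.

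Each agent now starts with the vector $(1,\xi_v)$. For $R$ rounds, every agent except the root sends its vector to its parent and resets it to zero, and every agent adds the vectors addressed to it. The depth is less than $R$, so the root ends with $(n,\sum_v\xi_v)$, and a vote spreads this value. All steps use $O(1)$ words.
$\hfill\blacksquare$\\

\textbf{Proof of Prop.~\ref{prop:minimal}}:
We first show that $\Phi=\det(\diag(\vt t)-M)$ is irreducible in $\F_q[t_1,\dots,t_n]$. This fact is classical (see \cite{Schneider}); we include a short proof.

The polynomial $\Phi$ has degree one in each variable. If $\Phi=\Phi_1\Phi_2$ with nonconstant factors, then there are $u\ne v$ such that $t_u$ occurs only in $\Phi_1$ and $t_v$ only in $\Phi_2$. Let $W=(\diag(\vt t)-M)^{-1}$. The entry
\[W_{uu}=\frac{\partial\Phi/\partial t_u}{\Phi}=\frac{\partial\Phi_1/\partial t_u}{\Phi_1}\]
does not involve $t_v$. Hence $0=\partial W_{uu}/\partial t_v=-W_{uv}W_{vu}$.

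Expand $W_{uv}$ as a power series in the variables $1/t_i$. It is the sum, over all walks from $v$ to $u$, of the product of $1/t_i$ along the walk. A shortest path is the only walk with its monomial, because the distances from $v$ determine the order of its vertices. This monomial has coefficient $1$, so $W_{uv}\ne0$. In the same way $W_{vu}\ne0$, a contradiction.

Now regard the $\alpha_u$ as indeterminates. The polynomial $\det(zI-A)=\Phi(z-\alpha_1,\dots,z-\alpha_n)$ is irreducible in $\F_q[z,\vt\alpha]$, since $(z,\vt\alpha)\mapsto(z,\vt t)$ is an invertible linear change of variables. It is monic in $z$, so by Gauss's lemma it is irreducible over the field $\F_q(\vt\alpha)$. Over that field, neither $A$ nor $A^\top$ has a proper nonzero invariant subspace. Therefore the matrix with columns $A^j\vt e_w$ and the matrix with rows $\vt e_w^\top A^i$, for $0\le i,j<n$, are both invertible. The product of the second with the first is $H$.

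So $\det H$ is a nonzero polynomial in $\vt\alpha$. Its degree is at most $n(n-1)$, because $y(k)$ has degree at most $k$. As in \cite{GY}, we conclude with the Schwartz--Zippel lemma \cite{Schwartz}: a nonzero polynomial of total degree $\delta$ over $\F_q$ vanishes at a uniformly random point with probability at most $\delta/q$.
$\hfill\blacksquare$\\

\textbf{Proof of Prop.~\ref{prop:ident}}:
\emph{Correctness.}
Suppose that $H$ is invertible. By the Cayley--Hamilton theorem, $\det(I-zA)$ is a recurrence of length $n$. A recurrence of length $\ell<n$ would express column $\ell$ of $H$ as a combination of the earlier columns, which is impossible. The coefficients of a recurrence of length $n$ solve a linear system with matrix $H$, so they are unique. Hence $\ell_{2R}=n$ and $C^{(2R)}=\det(I-zA)$. Since $M$ has zero diagonal, the coefficient of $z$ is $-\sum_u\alpha_u$.

The vector $\vt\alpha+\vt\xi$ is also uniform. By Proposition~\ref{prop:minimal}, both runs have an invertible Hankel matrix, except with probability $2n^2/q\le N^{-c}/2$. The difference of the two coefficients is then $\sum_u\xi_u$ modulo $q$. This determines the sum, which is less than $q$.

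\emph{The cells.}
Let $f_{k,j}$ and $g_{k,j}$ be the coefficients of $z^j$ in $C^{(k)}y$ and $B^{(k)}y$. Let $\gamma_k$ and $\beta_k$ be the coefficients of $z$ in $C^{(k)}$ and $B^{(k)}$. Cell $k$, for $0\le k<2R$, receives the header $(\ell_k,\gamma_k,\beta_k)$, followed by the items $(f_{k,j},g_{k,j})$ for $j=k,\dots,2R-1$.

The first item gives $\eta_k=f_{k,k}$, so the cell knows whether step $k$ is a jump. It then emits the next header. Indeed, $C^{(k)}(0)=1$ and $B^{(k)}(0)=0$ for all $k$, so (\ref{eq:BM}) gives $\gamma_{k+1}=\gamma_k-\eta_k\beta_k$, while $\beta_{k+1}$ is $1/\eta_k$ after a jump and $0$ otherwise. On receiving item $j>k$, the cell emits
\begin{align*}
f_{k+1,j}&=f_{k,j}-\eta_kg_{k,j},\\
g_{k+1,j}&=
\begin{cases}
f_{k,j-1}/\eta_k&\text{after a jump},\\
g_{k,j-1}&\text{otherwise}.
\end{cases}
\end{align*}
Thus it stores only its header, $\eta_k$ and the previous item, and it produces at most one output per input. Its output is exactly the input required by cell $k+1$. The last cell emits $\ell_{2R}$ and $\gamma_{2R}$.

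\emph{The simulation.}
After $O(R)$ rounds, each agent knows its distance from $w$ and $\ecc(w)$. Put $\kappa=\lceil2R/(\ecc(w)+1)\rceil$. The agents at distance $j$ simulate cells $j\kappa,\dots,(j+1)\kappa-1$, where cells numbered $2R$ or more just forward their input.

While the system (\ref{eq:system}) runs, $w$ feeds cell $0$ with the header $(0,0,1)$ and then with the items $(y(j),y(j-1))$, one per round, where $y(-1)=0$. In each round an agent passes its input through all its cells. It broadcasts the output, if there is one, together with its distance from $w$. Every agent other than $w$ hears some agent of the preceding layer, and all agents of that layer send the same output.

After $O(R)$ rounds the last layer has the final header, and a vote spreads it. Messages have $O(1)$ words, and the memory is $O(\kappa)=O(n/\ecc(w))$ words.
$\hfill\blacksquare$\\

\textbf{Proof of Theorem~\ref{thm:linear}}:
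Condition on the outcome of Proposition~\ref{prop:init}. If attempts are run, then $1\le\ecc(r)\le R/m^5\le h<2R/m^5$. So each attempt takes $O(R)$ rounds, and at most two are needed in expectation. A spanning tree gives the answer in $O(R)$ further rounds, as in the proof of Theorem~\ref{thm:log}.

Whenever Proposition~\ref{prop:ident} is applied, $\ecc(w)>R/m^5$. It therefore uses $O(n)$ rounds and $O(m^5)$ words of memory.

The set-up and the identification each fail with probability at most $N^{-c}/2$. Conditioning also on the absence of an identification failure multiplies the expected time by at most $2$. Since $m=O(\log n)$, the theorem follows.
$\hfill\blacksquare$

\begin{thebibliography}{99}
\bibitem{AG} Y.~Afek and E.~Gafni. Distributed algorithms for unidirectional networks. \emph{SIAM J. Comput.}, 23(6), 1994.
\bibitem{BK} R.~P. Brent and H.~T. Kung. Systolic VLSI arrays for polynomial GCD computation. \emph{IEEE Trans. Computers}, C-33(8), 1984.
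\bibitem{LB} Counting in dynamic networks via load balancing. Preprint, arXiv:2612.31622, 2026.
\bibitem{DV} G.~A. Di~Luna and G.~Viglietta. Computation in anonymous directed dynamic networks: Exact worst-case termination time and network-wise intractability. arXiv:2611.01761, 2026.
\bibitem{ELW} S.~Even, A.~Litman, and P.~Winkler. Computing with snakes in directed networks of automata. \emph{J. Algorithms}, 24(1), 1997.
\bibitem{FM} P.~Flajolet and G.~N. Martin. Probabilistic counting algorithms for data base applications. \emph{J. Comput. System Sci.}, 31(2), 1985.
\bibitem{GY} F.~Garin and Y.~Yuan. Distributed privacy-preserving network size computation: A system-identification based method. In \emph{Proc. 52nd IEEE Conference on Decision and Control}, 2013.
\bibitem{GW} B.~G\"artner and E.~Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.}, 25(4), 2001.
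\bibitem{GT} M.~Ger\'eb-Graus and T.~Tsantilas. Efficient optical communication in parallel computers. In \emph{Proc. SPAA}, 1992.
\bibitem{HOT} J.~M. Hendrickx, A.~Olshevsky, and J.~N. Tsitsiklis. Distributed anonymous discrete function computation. \emph{IEEE Trans. Automatic Control}, 56(10), 2011.
\bibitem{IR} A.~Itai and M.~Rodeh. Symmetry breaking in distributed networks. \emph{Information and Computation}, 88(1), 1990.
\bibitem{KO} F.~Kuhn and R.~Oshman. The complexity of data aggregation in directed networks. In \emph{Proc. DISC}, 2011.
\bibitem{Massey} J.~L. Massey. Shift-register synthesis and BCH decoding. \emph{IEEE Trans. Information Theory}, 15(1), 1969.
\bibitem{OW} R.~Ostrovsky and D.~S. Wilkerson. Faster computation on directed networks of automata. In \emph{Proc. PODC}, 1995.
\bibitem{SS} D.~V. Sarwate and N.~R. Shanbhag. High-speed architectures for Reed--Solomon decoders. \emph{IEEE Trans. VLSI Systems}, 9(5), 2001.
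\bibitem{Schneider} H.~Schneider. The concepts of irreducibility and full indecomposability of a matrix in the works of Frobenius, K\"onig and Markov. \emph{Linear Algebra Appl.}, 18(2), 1977.
\bibitem{Schwartz} J.~T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. \emph{J. ACM}, 27(4), 1980.
\bibitem{UY} J.~D. Ullman and M.~Yannakakis. High-probability parallel transitive-closure algorithms. \emph{SIAM J. Comput.}, 20(1), 1991.
\bibitem{VPS} D.~Varagnolo, G.~Pillonetto, and L.~Schenato. Distributed cardinality estimation in anonymous networks. \emph{IEEE Trans. Automatic Control}, 59(3), 2014.
\end{thebibliography}

\end{document}
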